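\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tG}{\widetilde{G}}
\begin{document}

\title{Eigenvector overlaps from eigenvalue correlations in Gaussian elliptic ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the overlaps $\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle$ of left and right eigenvectors in the Gaussian elliptic ensembles of complex, real and quaternion matrices. At finite matrix size, we show that the mean overlap with $k$ eigenvalues held fixed is an explicit differential expression in the $k$-point eigenvalue correlation functions. The identity does not cover the self-overlap of a real eigenvalue of a real matrix, or the overlap within a conjugate pair. For complex matrices of fixed ellipticity it yields one formula, valid at all separations in the bulk, with an exponentially small error. It also yields the limit of weak non-Hermiticity, which we obtain for complex matrices in the bulk and at the edge, and for real matrices of even size at the centre of the spectrum.
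\end{abstract}
\maketitle

Non-Hermitian random matrices serve as models for open quantum systems, neural networks, and other problems in which evolution is generated by a non-normal operator. In such problems, transients and sensitivity to perturbations depend on the eigenvectors as well as on the spectrum. Chalker and Mehlig \cite{cm} measured this dependence by a matrix of eigenvector overlaps, and found its mean diagonal and off-diagonal elements in Ginibre's complex ensemble \cite{gin}. They also treated the elliptic ensemble \cite{scss}, which connects Ginibre's ensemble to Hermitian matrices. There they obtained the off-diagonal mean for large matrices and macroscopic separations.

Much has since been learned about the complex Ginibre ensemble, including rigorous asymptotics \cite{ws,bd}, the law of the diagonal overlap \cite{bd,fyo}, higher correlations \cite{bd,cr}, and exact mean overlaps with any number of eigenvalues held fixed \cite{attz}. Quaternion matrices are treated in Refs.~\cite{afk,abn}. In the real and complex elliptic ensembles, the mean {\it diagonal} overlap of non-real eigenvalues is known at finite size and in several limits \cite{cfw}, as is its law for real eigenvalues \cite{ft}. Recently, the macroscopic off-diagonal formula has been extended to other invariant ensembles \cite{bou}, and Chen, Xiao and Ryu \cite{cxr} have used replicas to relate the limiting bulk overlap to the eigenvalue pair correlation.

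For the {\it off-diagonal} overlap in the complex and real elliptic ensembles, we know of no evaluation at finite size and general ellipticity. Nor do we know of one at weak non-Hermiticity \cite{fks}, where the crossover to Hermitian behaviour takes place. (Ref.~\cite{fm} concerns a different model, with an anti-Hermitian part of finite rank.) We solve the first problem, and the second in the three regimes stated below, by showing that eigenvalue correlations determine the mean overlaps exactly. The proof combines the triangular reduction of Ref.~\cite{cm} with a loop equation for a product of two resolvents. We take the latter idea from Berg\`ere and Eynard \cite{be}, who used it to derive linear equations for angular integrals.

We label complex, real and quaternion matrices by $\theta=0,1,-1$, and represent a quaternion matrix by a complex one of even size. The $N\times N$ matrix $J$ has probability density proportional to
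\begin{equation}\label{ensemble}
\exp\Big(-\frac{\Tr JJ^\dagger-\tau\operatorname{Re}\Tr J^2}{1+\theta^2}\Big),\qquad 0\le\tau<1 .
\end{equation}
We write
\begin{equation}\label{Q}
s=1-\tau^2,\qquad \kappa=1+\tau^2,\qquad Q(z,w)=sN-\kappa zw+\tau(z^2+w^2).
\end{equation}
For fixed $\tau$ and large $N$, the eigenvalues fill the ellipse $Q(z,\bar z)>0$ with density $1/\pi$. The scale of Ref.~\cite{cm} is recovered on dividing $J$ by $\sqrt{N/s}$.

Let $\Pi_\alpha=|R_\alpha\rangle\langle L_\alpha|$ be the spectral projector for the eigenvalue $\lambda_\alpha$, so that the overlap is $\Tr\Pi_\alpha\Pi_\beta^\dagger$. For $b=1,2$ and $k\ge b$ we define
\begin{equation}\label{defO}
\rho=\Big\langle\sum\prod_{l=1}^k\delta(z_l-\lambda_{\alpha_l})\Big\rangle,\qquad
O_{1b}=\Big\langle\sum\Tr\big(\Pi_{\alpha_1}\Pi_{\alpha_b}^\dagger\big)\prod_{l=1}^k\delta(z_l-\lambda_{\alpha_l})\Big\rangle,
\end{equation}
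with sums over distinct $\alpha_1,\dots,\alpha_k$. Thus $O_{1b}/\rho$ is a conditional mean overlap. Up to normalisation, the two functions of Ref.~\cite{cm} are the cases $k=b=1$ and $k=b=2$. For $\theta=1$, each $z_l$ is specified to be real or non-real, and densities refer to length or area accordingly. For $\theta=-1$ all $z_l$ are non-real. Throughout, $y_l=\operatorname{Im}z_l$, $z_{ij}=z_i-z_j$ and $u=z_{12}$.

To state the results we need a list of {\it nodes} $z_1,\dots,z_m$, with partners $w_1,\dots,w_m$. For $\theta=0$ we take $m=k$ and $w_j=\bar z_j$. For $\theta=\pm1$ we append to $z_1,\dots,z_k$ the conjugates of those that are non-real, and take $w_j=z_j$. The term {\it real node} is reserved for $\theta=1$. A complex variable and its conjugate are independent under differentiation, and $\partial_i=\partial/\partial z_i$. We put
\begin{equation}\label{Phi}
\Phi=\rho\Big/\prod_{l=1}^k\chi(z_l).
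\end{equation}
Here $\chi=1$ for $\theta=0$ and at real nodes. Otherwise $\chi=\operatorname{erfc}(\sqrt2|y|)$ for $\theta=1$, and $\chi=|y|e^{-2y^2}$ for $\theta=-1$.

On vectors of $m$ functions we define $Z=\operatorname{diag}(z_i)$ and
\begin{equation}\label{lax}
(\cL f)_i=(\partial_i+w_i)f_i-\sum_{l\ne i}\frac{f_l}{z_{il}} .
\end{equation}
The operator $\cL'$ is obtained by exchanging $z$ and $w$. A scalar function stands for the vector with all entries equal to it, and in $Q(Z,\cL)$ every $Z$ is placed to the left of $\cL$. We set
\begin{equation}\label{h}
\epsilon_{ij}=1-\theta\delta_{ij},\qquad h_{ij}=(\tau z_i-\kappa w_j)\Phi+\tau(\cL'\Phi)_j .
\end{equation}
A real node $z_i$ can be split into two non-real nodes $z_i\pm\mathrm{i}y$, labelled $i$ and $i'$. For a quantity $f$ belonging to the split configuration we write $\nabla_if=\lim_{y\downarrow0}f/y$. If $z_i$ is not a real node, then $\nabla_i=0$. Now let
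\begin{align}
r_i^{(0)}&=\big(Q(Z,\cL)\Phi\big)_i-\theta\Phi-\tau\nabla_i\Phi,\label{r0}\\
r_i^{(p+1)}&=(\cL r^{(p)})_i-\sum_j\epsilon_{ij}w_j^p\,h_{ij}-z_i^p\,\nabla_ih_{ii'}
+\sum_{\nu=0}^{p-1}z_i^{p-1-\nu}(\theta-\nabla_i)\,r_i^{(\nu)} .\label{rp}
\end{align}
The terms containing $\nabla_i$ refer to configurations with the same $k$ and one real node fewer. Hence $r^{(p)}$ is determined by the $k$-point correlation functions.

Lastly, we need an elementary factor, independent of $N$ and $\tau$. Let $A_l=z_l$ for $\theta=0$ and at real nodes. Otherwise let
\begin{equation}\label{block}
A_l=\begin{pmatrix}z_l&\xi_l\\0&\bar z_l\end{pmatrix},\qquad
\xi_l=0\ \ (\theta=-1),\qquad
\xi_l^2=1-4y_l^2+\frac{2|y_l|e^{-2y_l^2}}{\int_{2|y_l|}^\infty e^{-t^2/2}\,dt}\ \ (\theta=1).
\end{equation}
Let $\pi_l$ be the spectral projector of $A_l$ at $z_l$, and $f_l(z,w)=1+\Tr[(z-A_l)^{-1}(w-A_l^\dagger)^{-1}]$. We put
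\begin{equation}\label{small}
o_1=\Tr(\pi_1\pi_1^\dagger)\prod_{l=2}^kf_l(z_1,\bar z_1),\qquad
o_2=\Tr\big[\pi_1(\bar z_2-A_1^\dagger)^{-1}\big]\Tr\big[(z_1-A_2)^{-1}\pi_2^\dagger\big]\prod_{l=3}^kf_l(z_1,\bar z_2).
\end{equation}
For $k=2$ and scalar blocks, $o_2=-|u|^{-2}$.

Our main result is the following identity.

\medskip\noindent
(A) {\it Let $\theta\in\{0,1,-1\}$, $0\le\tau<1$ and $N\ge m$. Suppose that the nodes are distinct and, if $b=1$, that $z_1$ is not a real node. Let $\sum_{p<m}\ell_pt^p$ be the polynomial that equals $1$ at $\bar z_b$ and vanishes at the other $w_j$. Then}
\begin{equation}\label{main}
O_{1b}=o_b\sum_{p=0}^{m-1}\ell_p\,r_1^{(p)} .
\end{equation}

For complex matrices and $k=2$, write $Q_j=Q(z_j,\partial_j+\bar z_j)$, with $z_j$ on the left, and $B=\sum_j(\partial_j+\bar z_j)$, $\bar B=\sum_j(\bar\partial_j+z_j)$. Then Eq.~\eqref{main} becomes
\begin{equation}\label{closed}
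O_{12}=-\frac1{|u|^4}\Big[Q_2-u\,\partial_1Q_1-(\kappa z_1-\tau B)\partial_1
+u\big(2\tau z_1-\kappa(\bar z_1+\bar z_2)+\tau\bar B\big)\Big]\rho .
\end{equation}
This is fully explicit, because for $\theta=0$ and any $k$ one has \cite{fks,acv}
\begin{equation}\label{kernel}
\rho=e^{-2\sum y_l^2}\det K_N(z_i,\bar z_j),\qquad
K_N(z,w)=\frac{\sqrt s}{\pi}e^{-(1-\tau)(z^2+w^2)/2}\sum_{j=0}^{N-1}\frac{\tau^j}{j!}\,
\mathrm{He}_j\Big(z\sqrt{\tfrac s\tau}\Big)\mathrm{He}_j\Big(w\sqrt{\tfrac s\tau}\Big).
\end{equation}
Here $\mathrm{He}_j$ is the monic Hermite polynomial for the weight $e^{-x^2/2}$, and $\tau=0$ is understood by continuity.

In the bulk, the recursion can be solved for every $k$. Let $\langle\cdots\rangle_V$ denote the average over $V\in U(k)$ with density proportional to $\exp\Tr ZVZ^\dagger V^\dagger$ relative to Haar measure.

\medskip\noindent
(B) {\it Let $\theta=0$, and fix $0\le\tau<1$, $k$ and $\eta>0$. There is $c>0$ such that, uniformly over distinct points with $Q(z_l,\bar z_l)\ge\eta N$,}
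\begin{equation}\label{bulk}
O_{1b}=o_b\,Q(z_1,\bar z_b)\,\big\langle|V_{1b}|^2\big\rangle_V\;\pi^{-k}e^{-\sum|z_l|^2}\det\big(e^{z_i\bar z_j}\big)+\mathcal O(e^{-cN}).
\end{equation}
{\it In particular, for $k=1$ and $k=2$ respectively, and with the same error,}
\begin{equation}\label{bulktwo}
O_{11}\simeq\frac{Q(z_1,\bar z_1)}{\pi},\qquad
O_{12}\simeq-\frac{Q(z_1,\bar z_2)}{\pi^2|u|^4}\Big(1-(1+|u|^2)e^{-|u|^2}\Big).
\end{equation}

To describe weak non-Hermiticity, we fix $\gamma>0$ and let $N\to\infty$ near a real point $x_0$, in one of three regimes. Each has two parameters, $\sigma\ge0$ and $q$:
\begin{align*}
&\text{(i) }\ \theta=0,\quad \tau=1-\gamma/N,\quad x_0=x\sqrt{N/s}\ \text{ with $|x|<2$ fixed}; &&\sigma^2=2\gamma(1-x^2/4),\quad q=0;\\
&\text{(ii) }\ \theta=0,\quad \tau=1-\gamma N^{-1/3},\quad x_0=(1+\tau)\sqrt{N/s}; &&\sigma=0,\quad q=\sqrt2\,\gamma^{3/2};\\
&\text{(iii) }\ \theta=1,\quad N\text{ even},\quad \tau=1-\gamma/N,\quad x_0=0; &&\sigma^2=2\gamma,\quad q=0.
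\end{align*}

\noindent
(C) {\it In each regime and for every fixed $k$, the function $O_{1b}(x_0+z_1,\dots,x_0+z_k)$ converges locally uniformly on the configurations allowed in} (A). {\it Its limit is given by Eqs.~\eqref{h}--\eqref{main} with $\tau=1$, with $Q$ replaced by $\sigma^2-q(z+w)+(z-w)^2$, with $h_{ij}$ replaced by $h_{ij}-q\Phi$, and with $\Phi$ replaced by its limit.}
\medskip

We give two cases explicitly, both with $k=2$. In regime (i),
\begin{equation}\label{weak}
O_{12}\to-\frac{e^{-2y_1^2-2y_2^2}}{2\pi^3|u|^4}\int_{-\sigma}^{\sigma}\!\int_{-\sigma}^{\sigma}\!dt\,dt'\,e^{-(t^2+t'^2)/2}
\Big\{\mu\,e^{-2ty_1-2t'y_2}-\big[\mu+|u|^2(\sigma^2-t^2)\big]e^{\mathrm it(z_1-\bar z_2)+\mathrm it'(z_2-\bar z_1)}\Big\},
\end{equation}
where
\[
\mu=\sigma^2+2+|u|^2-t^2-tt'-t'^2+\mathrm i(t+t')(z_2-\bar z_1).
\]
In regime (iii), for two real eigenvalues at distance $u>0$,
\begin{equation}\label{weakreal}
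O_{12}\to-\frac{\phi}{u^2}+\frac1{u^2}\frac{d}{du}\,\frac{(\sigma^2+2)\phi+\phi''-\psi}{u}-\frac1{2u}\frac{d}{du}\,\frac{\psi}{u^2},
\end{equation}
where
\begin{equation}\label{S}
S(u)=\int_{-\sigma}^\sigma\frac{dt}{2\pi}\,e^{-t^2/2+\mathrm itu},\qquad
\phi=S(0)^2-S^2-S'\Big(\frac12-\int_0^uS\Big),\qquad
\psi=2\big[SS''-S'^2-S(0)S''(0)\big].
\end{equation}

We comment on these results before proving them. At finite $N$, Eq.~\eqref{main} requires no information beyond the eigenvalue correlations. For $\theta=0$ and $k=1$, the operator $Q_1$ multiplies the $j$th term of Eq.~\eqref{kernel} by $1+s(N-1-j)$, which reproduces the diagonal formula of Ref.~\cite{cfw}. For $\theta=\tau=0$, the functions $O_{1b}$ are those evaluated by biorthogonal polynomials in Ref.~\cite{attz}.

Eq.~\eqref{bulktwo} contains the diagonal, macroscopic, microscopic and elliptic bulk formulae of Ref.~\cite{cm}. It shows that, once they are combined in this way, there is no correction at any power of $1/N$. The appearance of a unitary integral in Eq.~\eqref{bulk} is in keeping with the relation between unitary and triangular integrals found in Ref.~\cite{ep}.

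At weak non-Hermiticity the mean overlaps are of order one, and their decay is slower. Let $\operatorname{Re}u\to\infty$ with $y_1,y_2$ fixed. By the Riemann--Lebesgue lemma, the limits \eqref{weak} and \eqref{weakreal} are asymptotic to $-|u|^{-2}$ times the product of the one-point densities. The conditional mean overlap then behaves like that of an isolated $2\times2$ matrix. The local limit at fixed $\tau$ decays instead as $|u|^{-4}$.

We now turn to the proofs. For (A), we first express the overlap through characteristic polynomials of a smaller matrix. We then derive linear equations for these averages, and solve them by taking moments in $w_j$.

Two standard consequences of the Schur decomposition are needed \cite{gin,ls,afk}. They hold for all $\tau$ because $\Tr J^2$ depends only on the spectrum. First, the unordered spectrum has density $C_N^{-1}\omega\prod\chi$, where
\begin{equation}\label{jpd}
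\omega=|\Delta|^2\prod_ie^{-|\lambda_i|^2+\tau\operatorname{Re}\lambda_i^2}\quad(\theta=0),\qquad
\omega=2^{\#\text{pairs}}\,|\Delta|\prod_ie^{-(1-\tau)\lambda_i^2/2}\quad(\theta=\pm1).
\end{equation}
Here $\Delta$ is the Vandermonde product of all eigenvalues. Each conjugate pair is represented by its member in the upper half-plane and contributes one factor $\chi$.

Second, given the spectrum in any chosen order, $J$ has a block upper triangular form with independent blocks. The entries above the diagonal blocks are centred Gaussians with $\langle C_{ij}\bar C_{i'j'}\rangle=\delta_{ii'}\delta_{jj'}$. The diagonal blocks are unitarily equivalent to the $A_l$, except that for $\theta=1$ the entry $\xi_l$ is random: $(\xi_l^2+4y_l^2)^{1/2}$ is a standard Gaussian conditioned to exceed $2|y_l|$. The mean of $\xi_l^2$ is the value in Eq.~\eqref{block}.

Let $p$ and $p'$ be spectral projectors of blocks $A$ and $A'$, at $z$ and $z'$. The corresponding projectors of $\left(\begin{smallmatrix}A&C\\0&A'\end{smallmatrix}\right)$ are
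\begin{equation}\label{proj}
\begin{pmatrix}p&pC(z-A')^{-1}\\0&0\end{pmatrix},\qquad
\begin{pmatrix}0&(z'-A)^{-1}Cp'\\0&p'\end{pmatrix}.
\end{equation}
Also $\langle CMC^\dagger\rangle$ is $\Tr M$ times the identity. Taking $A=A_1$ and $A'=A_2$ gives the first two factors of $o_2$. If $z_1$ and $z_b$ both belong to $A$, then appending $A'$ and averaging over $C$ multiplies their overlap by $1+\Tr[(z_1-A')^{-1}(\bar z_b-A'^\dagger)^{-1}]$. Appending the marked blocks in turn therefore gives $o_b$. Each factor is affine in $\xi_l^2$, so this variable may be replaced by its mean.

We append last the remaining corner, of size $n=N-m$. By Eq.~\eqref{jpd}, it may be replaced by an $n\times n$ matrix from the ensemble \eqref{ensemble}, carrying a weight $D$. For the rest of the proof of (A), $J$ denotes this smaller matrix. We put
\[
d(z)=\det(z-J),\qquad d_i=d(z_i),\qquad G_i=(z_i-J)^{-1},\qquad \tG_j=(w_j-J^\dagger)^{-1}.
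\]
For $\theta=0$ the weight is $D=\prod_id_i\det(w_i-J^\dagger)$. For $\theta=\pm1$ it is $D=\prod_id_i$, with $|d_i|$ in place of $d_i$ at real nodes. Define
\begin{equation}\label{FT}
F=\langle D\rangle,\qquad T_{ij}=\langle D\Tr G_i\tG_j\rangle\quad(\epsilon_{ij}\ne0),\qquad
\Omega=\frac{C_n}{C_N}\,\omega(z_1,\dots,z_m).
\end{equation}
We have shown that
\begin{equation}\label{reduce}
\Phi=\Omega F,\qquad O_{1b}=o_b\,\Omega\,(F+T_{1j})\quad\text{where } w_j=\bar z_b .
\end{equation}

Apart from the signs at real nodes, $DG_i\tG_j$ is a polynomial whenever $\epsilon_{ij}\neq0$. This is clear when the two resolvents are cleared by different factors of $D$. That is the case in Eq.~\eqref{reduce}, so the averages leading to it converge absolutely. The other case is $\theta=-1$, $i=j$. Then $J^\dagger=\Sigma J^T\Sigma^{-1}$, with $\Sigma$ the standard symplectic matrix. The antisymmetric matrix $(z-J)^T\Sigma^{-1}(z-J)$ has Pfaffian $\pm d(z)$, so one factor $d_i$ clears $G_i\tG_i$.

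Next we integrate by parts. Suppose for the moment that there are no real nodes. For a matrix field $M$ such that $DM$ is polynomial,
\begin{equation}\label{parts}
\langle\operatorname{div}(DM)\rangle=\langle D\Tr(J^\dagger-\tau J)M\rangle .
\end{equation}
For $\theta=0$, the divergence is the trace of the derivative in $J$ at fixed $J^\dagger$. For $\theta=\pm1$, we regard $J^\dagger$ as the complex-linear function $J^t=J^T$ or $\Sigma J^T\Sigma^{-1}$, and take the trace of the complexified derivative. In these two classes $\tG_j=G_j^t$, so that $T_{ij}=T_{ji}$.

The maps $\delta J\mapsto M_1\,\delta J\,M_2$ and $\delta J\mapsto M_1\,\delta J^t\,M_2$ have traces $\Tr M_1\Tr M_2$ and $\theta\Tr M_1M_2^t$. Consequently
\begin{align*}
\operatorname{div}(DG_i)&=D\Big[(\Tr G_i)^2-\sum_l\Tr G_lG_i\Big],\\
\operatorname{div}(D\tG_i)&=-D\sum_l\epsilon_{li}\Tr G_l\tG_i,\\
\operatorname{div}(DG_i\tG_j)&=D\Big[\Tr G_i\Tr G_i\tG_j-\sum_l\epsilon_{lj}\Tr G_lG_i\tG_j\Big].
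\end{align*}
For $\theta=0$ we use the second line with the roles of $(J,z)$ and $(J^\dagger,w)$ exchanged. We insert $G_lG_i=(G_l-G_i)/z_{il}$ and $JG_i=z_iG_i-1$, and write $(\cD f)_i=\partial_if_i+\sum_{l\ne i}(f_i-f_l)/z_{il}$. Eq.~\eqref{parts} then gives
\begin{gather}
(\cD^2F)_i-2W_i=\langle D\Tr(J^\dagger-\tau J)G_i\rangle,\label{loopone}\\
-\sum_j\epsilon_{ij}T_{ij}-U_i=\langle D\Tr(J-\tau J^\dagger)G_i\rangle,\label{looptwo}\\
\partial_iT_{ij}+\sum_{l\ne i}\epsilon_{lj}\frac{T_{ij}-T_{lj}}{z_{il}}-\frac{U_j}{z_{ij}}-2W_{ij}
=(w_j-\tau z_i)T_{ij}-\partial_iF+\tau\,\partial_{w_j}F\qquad(\epsilon_{ij}\ne0).\label{loopthree}
\end{gather}
Terms with a vanishing coefficient $\epsilon$ are omitted. When $\theta=-1$ and $i=j$, the derivative $\partial_i$ acts on both resolvents, which matches $\epsilon_{ii}=2$.

The terms $W_i$, $U_i$ and $W_{ij}$ are present only when $z_i$ is a real node, and arise as follows. We integrate the real nodes against a test function supported where the nodes are distinct. The hypersurfaces $d_i=0$ are smooth and disjoint outside algebraic sets of codimension two. By the Gauss--Green theorem, the gradient of $\operatorname{sgn}d_i$ is therefore $2\delta(d_i)$ times the gradient of $d_i$, where $\delta(d_i)=\sum_{\lambda\ \mathrm{real}}\delta(z_i-\lambda)/|d'(\lambda)|$. On $d_i=0$ we have $d_iG_i=d'(\lambda)\Pi$, with $\Pi$ the projector at $\lambda$. Define
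\begin{equation}\label{jumps}
\big(W_i,\,U_i,\,W_{ij}\big)=2\Big\langle\sum_{\lambda\ \mathrm{real}}\delta(z_i-\lambda)\,|d'(\lambda)|\,\frac{D}{|d_i|}\,
\big(1,\ \Tr\Pi\Pi^T,\ \Tr\Pi\tG_j\big)\Big\rangle .
\end{equation}
The three mean divergences acquire the additional terms $-W_i$, $-U_i$ and $-W_{ij}-U_j/z_{ij}$, respectively. The derivatives $\partial_i^2F$ and $\partial_iT_{ij}$ acquire $+W_i$ and $+W_{ij}$. This proves Eqs.~\eqref{loopone}--\eqref{loopthree} in general, as identities of distributions in the real nodes.

We collect the unknowns in one matrix,
\begin{equation}\label{X}
X_{ij}=\Omega\,\big[\epsilon_{ij}(F+T_{ij})+\delta_{ij}U_i\big].
\end{equation}
To identify the terms \eqref{jumps}, we split off the eigenvalue $\lambda=z_i$ of $J$ by a further Schur step, leaving a matrix $\hat J$ of size $n-1$. Eq.~\eqref{jpd} supplies a second factor $|\det(z_i-\hat J)|=|d'(\lambda)|$. Thus $\hat J$ carries the weight of the split configuration at $y=0$, multiplied by
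\[
2\,\frac{C_{n-1}}{C_n}\,e^{-(1-\tau)z_i^2/2}\prod_{l\ne i}|z_{il}|=\frac{\nabla_i\Omega}{2\Omega}.
\]
By Eq.~\eqref{proj}, $\Tr\Pi\Pi^T$ averages to $1+\Tr\hat G_i\hat G_i^T$, and $\Tr\Pi\tG_j$ averages to $(1+\Tr\hat G_i\hat G_j^T)/z_{ji}$, where $\hat G$ is the resolvent of $\hat J$. Hence, at a real node,
\begin{equation}\label{split}
2\Omega W_i=\nabla_i\Phi,\qquad 2X_{ii}=\nabla_iX_{ii'},\qquad 2\Omega W_{ij}=-\frac{\nabla_iX_{ij}}{z_{ij}} .
\end{equation}
For $n=0$, both sides of each equation vanish.

The equations can now be closed. For $\theta=\pm1$, the ratio $|\Delta|/\Delta$ is locally constant. So in all classes $\partial_i\log\Omega=\sum_{l\ne i}z_{il}^{-1}+\tau z_i-w_i$, that is,
\begin{equation}\label{gauge}
\Omega\,(\cD+\tau Z)\,\Omega^{-1}=\cL .
\end{equation}
The same holds with $z$ and $w$ exchanged. Since $J-\tau J^\dagger=sJ-\tau(J^\dagger-\tau J)$, Eqs.~\eqref{loopone} and \eqref{looptwo} give
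\[
\sum_j\epsilon_{ij}T_{ij}+U_i=\big([sn-sZ\cD+\tau\cD^2]F\big)_i-2\tau W_i .
\]
We add $(m-\theta)F$ and use Eqs.~\eqref{split} and \eqref{gauge}, together with $(\cL Z-Z\cL)\Phi=m\Phi$. The result is
\begin{equation}\label{rows}
\sum_jX_{ij}=r_i^{(0)} .
\end{equation}

Put $\Gamma_{ij}=(\theta X_{ij}-\nabla_iX_{ij})/z_{ij}$. We claim that
\begin{align}
(\cL X)_{ij}-w_jX_{ij}&=h_{ij}+\Gamma_{ij}\qquad(i\ne j),\label{off}\\
(\cL X)_{ii}-w_iX_{ii}&=\epsilon_{ii}h_{ii}+\nabla_ih_{ii'}-\sum_{l\ne i}\Gamma_{il},\label{diag}
\end{align}
where $\cL$ acts on the columns of $X$. By Eq.~\eqref{gauge}, $h_{ij}=\Omega(\tau z_i-w_j+\tau\partial_{w_j})F$. Thus Eq.~\eqref{off} is Eq.~\eqref{loopthree} multiplied by $\Omega$. For $\theta\ne1$, Eq.~\eqref{diag} is Eq.~\eqref{loopthree} with $j=i$, multiplied by $\epsilon_{ii}\Omega$.

For $\theta=1$, Eq.~\eqref{diag} reduces to
\begin{equation}\label{realdiag}
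\partial_iX_{ii}=\nabla_ih_{ii'}+\sum_{l\ne i}\frac{\nabla_iX_{il}}{z_{il}} .
\end{equation}
At a non-real node both sides vanish. At a real node, we use Eq.~\eqref{off} for the pair $(i,i')$ of the split configuration:
\[
\Big(\partial_i-\frac1{z_{ii'}}+z_{ii'}\Big)X_{ii'}=h_{ii'}+\sum_{l\ne i,i'}\frac{X_{li'}}{z_{il}} .
\]
Here $X_{ii'}/z_{ii'}$ is analytic and symmetric in $z_i$ and $z_{i'}$. Applying $\nabla_i$ therefore turns the left side into $\frac12\partial_i\nabla_iX_{ii'}=\partial_iX_{ii}$. On the right, $\nabla_iX_{li'}=\nabla_iX_{il}$. This proves Eq.~\eqref{realdiag}.

It remains to take moments. Let $\tilde r_i^{(p)}=\sum_jX_{ij}w_j^p$. Multiplying Eqs.~\eqref{off} and \eqref{diag} by $w_j^p$ and summing over $j$, we find
\[
\tilde r_i^{(p+1)}=(\cL\tilde r^{(p)})_i-\theta^2pz_i^{p-1}X_{ii}-\sum_j\epsilon_{ij}w_j^ph_{ij}-z_i^p\nabla_ih_{ii'}
+\sum_{j\ne i}\Gamma_{ij}(z_i^p-z_j^p).
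\]
We have used that $\Gamma=0$ for $\theta=0$, and that $w=z$ otherwise. Expanding $(z_i^p-z_j^p)/z_{ij}$, the last sum equals
\[
\sum_{\nu=0}^{p-1}z_i^{p-1-\nu}(\theta-\nabla_i)\tilde r_i^{(\nu)}+pz_i^{p-1}\big(\nabla_iX_{ii'}-\theta X_{ii}\big).
\]
The terms proportional to $pz_i^{p-1}$ cancel, since $\nabla_iX_{ii'}=(\theta^2+\theta)X_{ii}$ in every case. So $\tilde r^{(p)}$ obeys Eqs.~\eqref{r0} and \eqref{rp}. Induction on the number of real nodes and on $p$ gives
\begin{equation}\label{moments}
r_i^{(p)}=\sum_jX_{ij}w_j^p .
\end{equation}
Lagrange interpolation and Eq.~\eqref{reduce} now give Eq.~\eqref{main}.

All derivatives here are classical. Indeed, $F$ is a polynomial in the non-real nodes. Its coefficients are smooth in distinct real nodes, as one sees by cutting the integrals over real eigenvalues at these nodes. The same induction transfers this property to $r^{(p)}/\Omega$. This completes the proof of (A).

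For $\theta=0$ and $k=2$, the recursion reads
\begin{equation}\label{twosteps}
r_1^{(0)}=Q_1\rho+\frac{(\kappa z_1-\tau B)\rho}{u},\qquad
r_2^{(0)}=Q_2\rho-\frac{(\kappa z_2-\tau B)\rho}{u},\qquad
|u|^2X_{12}=r_2^{(0)}-u\,\partial_1r_1^{(0)}+u(h_{11}+h_{12}).
\end{equation}
Substitution yields Eq.~\eqref{closed}.

To prove (B), we first solve the equations for
\[
\Phi_\infty=\pi^{-k}e^{-\sum z_lw_l}\det(e^{z_iw_j}),
\]
with $z$ and $w$ independent. Put $H=V\operatorname{diag}(w)V^\dagger$. By the Harish-Chandra--Itzykson--Zuber formula \cite{iz}, $\Phi_\infty$ is a constant times $\Delta(z)\Delta(w)e^{-\sum z_lw_l}\int e^{\Tr ZH}dV$. Let $Y_{ij}$ be the same expression with $|V_{ij}|^2$ inserted. Its row and column sums equal $\Phi_\infty$.

The matrix $Y$ satisfies $(\cL Y)_{ij}=w_jY_{ij}$, as in Ref.~\cite{be}. To see this, apply the complexified generator $\delta V=E_{il}V$, $\delta V^\dagger=-V^\dagger E_{il}$ to $V_{ij}\bar V_{lj}e^{\Tr ZH}$, where $E_{il}$ is a matrix unit and $l\neq i$. Invariance of Haar measure gives
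\[
\int\frac{|V_{ij}|^2-|V_{lj}|^2}{z_{il}}\,e^{\Tr ZH}dV=\int V_{ij}\bar V_{lj}H_{li}\,e^{\Tr ZH}dV .
\]
The derivative $\partial_i$ supplies the term $l=i$ on the right. Since $\sum_l\bar V_{lj}H_{li}=w_j\bar V_{ij}$, the equation follows on restoring the prefactor.

Consequently $(\cL^p\Phi_\infty)_i=\sum_jY_{ij}w_j^p$ and, by symmetry, $(\cL'\Phi_\infty)_j=\sum_lz_lY_{lj}$. The matrix $X^\infty_{ij}=Q(z_i,w_j)Y_{ij}$ therefore satisfies Eq.~\eqref{rows} with $\Phi=\Phi_\infty$. It also satisfies Eqs.~\eqref{off} and \eqref{diag}, because
\[
(\cL X^\infty)_{ij}-w_jX^\infty_{ij}=\sum_l\big(\tau(z_i+z_l)-\kappa w_j\big)Y_{lj}=h_{ij}.
\]
Hence the differential operator that maps $\Phi$ to $X_{1b}$ maps $\Phi_\infty$ to $X^\infty_{1b}$. This gives the main term of Eq.~\eqref{bulk}.

For the error, insert $t^j$ in the sum \eqref{kernel} and extend it to infinity. For $t\tau<1$, Mehler's formula gives
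\begin{equation}\label{mehler}
\frac1\pi\sqrt{\frac{s}{1-t^2\tau^2}}\;e^{-(1-\tau)(z^2+w^2)/2}
\exp\frac{s\,[\,tzw-t^2\tau(z^2+w^2)/2\,]}{1-t^2\tau^2}.
\end{equation}
At $t=1$ this equals $K_\infty=\pi^{-1}e^{-(z-w)^2/2}$.

Take $w=\bar z$ in the bulk, so that all terms are non-negative. The last exponent has $t$-derivative $N-Q(z,\bar z)/s$ at $t=1$, and second derivative $\mathcal O(N)$ nearby. For $t>1$, the terms with $j\ge N$ of the series for $K_\infty$ sum to at most $t^{-N}$ times \eqref{mehler}. Choosing $t-1$ small and fixed, and applying the Cauchy--Schwarz inequality, we obtain
\[
|K_N-K_\infty|(z,w)\le C\,e^{(\operatorname{Im}z)^2+(\operatorname{Im}w)^2-cN}
\]
whenever $Q(z,\bar z)$ and $Q(w,\bar w)$ are at least $\eta N/2$.

The continuation of $\Phi$ is $e^{\sum(z_l-w_l)^2/2}\det K_N(z_i,w_j)$. So $\Phi-\Phi_\infty$ is at most $e^{-cN+\mathcal O(\sqrt N)}$ on polydiscs of fixed radius about the points in (B). The coefficients of our operator are polynomials in $N,z,w$, divided by powers of $\Delta(z)\Delta(w)$. Consider the entire function
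\[
g=\frac{X_{1b}-X^\infty_{1b}}{\Delta(z)\Delta(w)} .
\]
By Cauchy's estimates, a fixed power of $\Delta(z)\Delta(w)$ times $g$ is exponentially small on such polydiscs.

On the line $t\mapsto(z_l+lt,w_l+lt)$, this power is a polynomial $a(t)$ whose leading coefficient has modulus at least one. The maximum principle, applied to $t^{\deg a}\,\overline{a(1/\bar t)}\,g$, shows that $|g|$ at $t=0$ is at most $\max_{|t|=1}|ag|$. Since $o_b|\Delta|^2$ is a polynomial, Eq.~\eqref{bulk} follows, uniformly up to coinciding points. For $k=2$, the variable $|V_{12}|^2$ is uniform on $[0,1]$ under Haar measure, and its weight is proportional to $e^{-|u|^2|V_{12}|^2}$. This gives Eq.~\eqref{bulktwo}.

Finally we prove (C). Translate all $z_i$ and $w_j$ by $x_0$, so that $Z$, $\cL$ and $\cL'$ are each shifted by $x_0$. With $q_N=(1-\tau)^2x_0$, Eqs.~\eqref{rows}--\eqref{diag} keep their form under the replacements
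\[
Q\to Q(x_0,x_0)-q_N(z+w)-\kappa zw+\tau(z^2+w^2),\qquad h_{ij}\to h_{ij}-q_N\Phi .
\]
So does the recursion, which was deduced from these equations. The factor $o_b$ is unchanged. In each regime, $Q(x_0,x_0)\to\sigma^2$ and $q_N\to q$.

It therefore suffices to show that $\Phi$, on each component of the set of distinct nodes, continues to an entire function that converges locally uniformly. Derivatives then converge by Cauchy's estimates. The quantities $\nabla_if$ converge by the maximum principle, being values of the analytic functions $2\mathrm if/z_{ii'}$ at $z_i=z_{i'}$.

In regimes (i) and (ii), the translated one-point density is known to converge to $e^{-2y^2}K(z,\bar z)$. The kernels are \cite{fks,acv}
\begin{equation}\label{Kbulk}
K(z,w)=\sqrt{2/\pi}\;S(z-w)
\end{equation}
in regime (i) and, with $\zeta=(2q)^{1/3}$ \cite{ben},
\begin{equation}\label{Kedge}
K(z,w)=\sqrt{2/\pi}\;\zeta^2e^{q^2/12+q(z+w)/2}\int_0^\infty e^{qt}\,
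\mathrm{Ai}\big(\zeta(z+t+q/8)\big)\,\mathrm{Ai}\big(\zeta(w+t+q/8)\big)\,dt
\end{equation}
in regime (ii). Eq.~\eqref{mehler} and the Cauchy--Schwarz inequality give $|K_N(z,w)|\le\pi^{-1}e^{(\operatorname{Im}z)^2+(\operatorname{Im}w)^2}$, so the translated kernels form a normal family. An entire function is determined by its values at $w=\bar z$. Hence $K_N(x_0+z,x_0+w)\to K(z,w)$ locally uniformly, which settles these two regimes.

In regime (iii) we use the Pfaffian formula of Borodin and Sinclair \cite{bs}, with the skew-orthogonal polynomials of Forrester and Nagao \cite{fn}. Those of even degree are the Hermite polynomials of Eq.~\eqref{kernel}. After multiplication by $e^{-(1-\tau)z^2/2}$, those of odd degree are proportional to the derivatives of the even ones. The basic kernel is thus the entire function
\[
I_N(z,w)=\int_0^zM_N(t,w)\,dt-\int_0^wM_N(z,t)\,dt,\qquad M_N(z,w)=\sqrt{\pi/8}\,\big[K_N(z,w)+K_N(z,-w)\big].
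\]
On each component, $\Phi$ is a Pfaffian whose entries are fixed multiples of $\partial_zI_N$, $\partial_wI_N$, $\partial_z\partial_wI_N$ and, for two real nodes, $I_N-\frac12\operatorname{sgn}(z-w)$. By regime (i) with $x=0$, we have $I_N\to\int_0^{z-w}S$ locally uniformly. This completes the proof of (C).

To obtain Eq.~\eqref{weak}, we write the limit of $\rho$ as $(2\pi^3)^{-1}\iint(E-E')\,dt\,dt'$ over $[-\sigma,\sigma]^2$, where
\[
E=\exp\Big[\tfrac12\sum_{l=1}^2(z_l-\bar z_l)^2-\tfrac12(t^2+t'^2)+\mathrm it(z_1-\bar z_1)+\mathrm it'(z_2-\bar z_2)\Big].
\]
In $E'$, the variables $\bar z_1$ and $\bar z_2$ are exchanged in the last two terms. On either function, $Q_1$ and $Q_2$ act as $1+\sigma^2-t^2$ and $1+\sigma^2-t'^2$, and $\partial_1$ acts as $v=\mathrm it+z_1-\bar z_1$. The operators $B-z_1-z_2$ and $\bar B-\bar z_1-\bar z_2$ act as $\mathrm i(t+t')$ and $-\mathrm i(t+t')$. The bracket in Eq.~\eqref{closed} therefore multiplies either function by
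\[
\mu-u\big[(\sigma^2-t^2)v+2\mathrm it\big].
\]
Now $[(\sigma^2-t^2)v+2\mathrm it]E=-\mathrm i\,\partial_t[(\sigma^2-t^2)E]$, which integrates to zero. The same is true for $E'$ with $v+\bar u$ in place of $v$. This leaves Eq.~\eqref{weak}.

To obtain Eq.~\eqref{weakreal}, we note that the limiting Pfaffian for two real eigenvalues is $\phi(u)$. For one eigenvalue $z$ in the upper half-plane and one real eigenvalue $x$, it is
\[
\mathrm i\big[S'(z-\bar z)S(0)-S'(z-x)S(\bar z-x)+S'(\bar z-x)S(z-x)\big].
\]
Hence $\nabla_1\Phi=\nabla_2\Phi=\psi$, and
\[
r_1^{(0)}=r_2^{(0)}=r:=(\sigma^2+1)\phi+\phi''-\psi,\qquad
h_{12}=\Big(u+\frac1u\Big)\phi-\phi',\qquad
\nabla_1h_{11'}=\frac{\psi'}2-\frac\psi u .
\]
One step of Eq.~\eqref{rp} gives $uX_{12}=r/u-r'+h_{12}+\nabla_1h_{11'}$. Since $O_{12}=-X_{12}/u^2$, this is Eq.~\eqref{weakreal}.

\begin{thebibliography}{99}
\bibitem{cm} J. T. Chalker and B. Mehlig, Phys. Rev. Lett. {\bf 81}, 3367 (1998); B. Mehlig and J. T. Chalker, J. Math. Phys. {\bf 41}, 3233 (2000).
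\bibitem{gin} J. Ginibre, J. Math. Phys. {\bf 6}, 440 (1965); M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{scss} H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. {\bf 60}, 1895 (1988).
\bibitem{ws} M. Walters and S. Starr, J. Math. Phys. {\bf 56}, 013301 (2015).
\bibitem{bd} P. Bourgade and G. Dubach, Probab. Theory Relat. Fields {\bf 177}, 397 (2020).
\bibitem{fyo} Y. V. Fyodorov, Commun. Math. Phys. {\bf 363}, 579 (2018).
\bibitem{cr} N. Crawford and R. Rosenthal, arXiv:1805.08993.
\bibitem{attz} G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, Random Matrices Theory Appl. {\bf 9}, 2050015 (2020).
\bibitem{afk} G. Akemann, Y.-P. F\"orster and M. Kieburg, arXiv:1911.12032.
\bibitem{abn} G. Akemann, S.-S. Byun and K. Noda, arXiv:2407.17935.
\bibitem{cfw} M. J. Crumpton, Y. V. Fyodorov and T. R. W\"urfel, arXiv:2402.09296; T. R. W\"urfel, M. J. Crumpton and Y. V. Fyodorov, arXiv:2310.04307; M. J. Crumpton and T. R. W\"urfel, arXiv:2405.02103.
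\bibitem{ft} Y. V. Fyodorov and W. Tarnowski, arXiv:1910.09204.
\bibitem{bou} P. Bousseyroux, arXiv:2609.22334.
\bibitem{cxr} Z. Chen, Z. Xiao and S. Ryu, arXiv:2609.22079.
\bibitem{fks} Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. {\bf 79}, 557 (1997).
\bibitem{fm} Y. V. Fyodorov and B. Mehlig, Phys. Rev. E {\bf 66}, 045202 (2002).
\bibitem{be} M. Berg\`ere and B. Eynard, arXiv:0805.4482, Sec.~5.6.
\bibitem{acv} G. Akemann, M. Cikovic and M. Venker, Commun. Math. Phys. {\bf 362}, 1111 (2018), Theorem 3.
\bibitem{ep} B. Eynard and A. Prats Ferrer, arXiv:hep-th/0502041.
\bibitem{ls} N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. {\bf 67}, 941 (1991); A. Edelman, J. Multivariate Anal. {\bf 60}, 203 (1997).
\bibitem{iz} Harish-Chandra, Amer. J. Math. {\bf 79}, 87 (1957); C. Itzykson and J.-B. Zuber, J. Math. Phys. {\bf 21}, 411 (1980).
\bibitem{ben} M. Bender, Probab. Theory Relat. Fields {\bf 147}, 241 (2010); G. Akemann and M. Bender, J. Math. Phys. {\bf 51}, 103524 (2010); G. Akemann, M. Duits and L. D. Molag, arXiv:2203.00287.
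\bibitem{bs} A. Borodin and C. D. Sinclair, Commun. Math. Phys. {\bf 291}, 177 (2009); Theorem 4 of arXiv:0805.2986.
\bibitem{fn} P. J. Forrester and T. Nagao, J. Phys. A {\bf 41}, 375003 (2008).
\end{thebibliography}
\end{document}
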